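# Exact Chain Rules for Graph-Convex Mappings and Sharp Bounds on Their Depth

Claude

*Autonomous unpublished manuscript*

For graph-convex mappings between finite-dimensional spaces, we describe exactly the graphical derivative of a composition and the recession mapping of its closure. No constraint qualification or closedness is assumed. The tool is an extension of convex sets to Puiseux polynomials that commutes with intersections and affine images. Every tangent or recession direction has a certificate that is checked for the two factors separately. It uses at most $m$ auxiliary directions, where $m$ is the largest dimension of a set of intermediate points. For the graphical derivative we determine how often at least $k\ge1$ auxiliary directions are needed. If the graph of the composition has dimension $d\ge2$, this happens on a set of zero $(d-2+\frac{m-k}{2})$-dimensional Hausdorff measure when $k<m$, and on a countably $(d-2)$-rectifiable set when $k=m$. Truncated at the trivial bound $d-1$, these dimension bounds are sharp for all $d$, $m$ and $k$.

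## 1. Introduction

Recession mappings and graphical derivatives describe a graph-convex mapping at infinity and near a point. Pennanen [18, Theorems 3.3 and 4.3] proved a chain rule for each. Let $S:X\rightrightarrows U$ and $T:U\rightrightarrows V$ be graph-convex, with $\operatorname{rge}S\cap\operatorname{dom}T\ne\emptyset$. If both are closed and $RS(0)\cap(RT)^{-1}(0)$ is a subspace, then $T\circ S$ is closed and

$$R(T\circ S)=RT\circ RS.\tag{1.1}$$

If $\operatorname{ri}\operatorname{rge}S\cap\operatorname{ri}\operatorname{dom}T\neq\emptyset$, then for every $u\in S(x)\cap T^{-1}(v)$,

$$D(T\circ S)(x\,|\,v)=\operatorname{cl}\big(DT(u\,|\,v)\circ DS(x\,|\,u)\big).\tag{1.2}$$

Both formulas can fail without their hypotheses, and (1.2) does not explain the directions added by the closure. Our aim is to remove the hypotheses, to account for these directions, and to measure the set of points at which they occur.

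The composite functions of [18] have since been studied in [5, 8, 22]. Subdifferential rules without qualification conditions are available through limits of approximate subdifferentials [11]. Scott [21] recently obtained such rules by restricting both functions to a flat determined by the pair. These results concern normals and conjugates, and they leave the closure in (1.2) in place. The closure can be dropped under additional assumptions, such as inner calmness conditions [3] or closedness criteria for linear images of cones [13, 19].

We attach to each graph-convex mapping $S$ a mapping $\widehat S$ that acts on finite sums of rational powers of a parameter. Membership in its graph is decided by finitely many recession and tangent cones of a section of $\operatorname{gph}S$. The first main result, Theorem 3.5, says that $\widehat{T\circ S}=\widehat T\circ\widehat S$ for all graph-convex $S$ and $T$. Exact replacements for (1.1), with $\operatorname{cl}(T\circ S)$ on the left, and for (1.2) follow in Theorem 4.2. The directions missed by the usual compositions come from terms in the intermediate space that dominate the motion in $X$ and $V$.

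Several known ideas lie behind this construction. Non-Archimedean and lexicographic treatments of linear inequalities go back at least to Hausner and Wendel [9] and Jeroslow and Kortanek [12]. Ordered lists of directions at infinity form the astral space of Dudík, Schapire and Telgarsky [6], and iterated tangent cones are the lexicographic tangent cones of Roshchina and Tunçel [20]. The dimension count in Lemma 4.1 is a form of the facial reduction of Borwein and Wolkowicz [4]; see also Liu and Pataki [13].

We call the number of dominating terms needed at a point its *depth*. The second main result, Theorem 5.4, bounds the Hausdorff measure of the set where the depth is at least $k$, again for arbitrary graph-convex mappings. Theorem 6.1 shows that the resulting dimension bounds are sharp, even under the hypothesis of (1.2).

The upper bound rests on a Sard theorem for projections of convex sets. Its exponent is the one found by Federer [7, 3.4.3] for $C^2$ mappings and by Moreira [16] for $C^{1,1}$ mappings; see also Bates [2], and Pavlica and Zajíček [17] for differences of convex functions in the plane. The singular sets of a convex set are rectifiable, by Anderson and Klee [1], but they need not have this much smoothness. We obtain a substitute from Minty's parametrization [15]. The examples use Cantor sets in the manner of Whitney [23].

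Section 2 fixes notation. Section 3 constructs the extension, and Section 4 derives the chain rules. Section 5 estimates the sets of large depth, and Section 6 contains the examples.

## 2. Preliminaries

All spaces are Euclidean. A mapping is called *convex* if its graph is convex. For a convex set $D$, we write $\operatorname{rc}D$ for its recession cone, $T_D(c)=\operatorname{cl}\operatorname{pos}(D-c)$ for its tangent cone at $c\in D$, and $N_D(c)$ for the polar of $T_D(c)$. For a convex cone $K$, closed or not, $\operatorname{lin}K=K\cap-K$. The mappings $\operatorname{cl}S$, $RS$ and $DS(x\,|\,u)$ have the graphs $\operatorname{cl}\operatorname{gph}S$, $\operatorname{rc}\operatorname{gph}S$ and $T_{\operatorname{gph}S}(x,u)$.

Throughout, $S:X\rightrightarrows U$ and $T:U\rightrightarrows V$ are convex, with $\operatorname{rge}S\cap\operatorname{dom}T\ne\emptyset$. Put

$$C=(\operatorname{gph}S\times V)\cap(X\times\operatorname{gph}T),\qquad P(x,u,v)=(x,v),$$

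$$G=PC=\operatorname{gph}(T\circ S),\qquad d=\dim G,\qquad m=\dim C-d.$$

Thus $m$ is the dimension of the intersection of $\ker P$ with the subspace parallel to $\operatorname{aff}C$. It is also the largest dimension of a set $S(x)\cap T^{-1}(v)$ of intermediate points, so $m\le\dim U$.

**Lemma 2.1.** *Let $D$, $D_1$ and $D_2$ be nonempty convex sets, and let $A$ be linear.*

(i) ([19, Theorem 11.3]) *If $D_1\cap D_2=\emptyset$, some affine function is nonnegative on $D_1$, nonpositive on $D_2$, and not identically zero on $D_1\cup D_2$.*

(ii) ([19, Theorem 9.1]) *If $D$ is closed and $\operatorname{rc}D\cap\ker A$ is a subspace, then $AD$ is closed and $\operatorname{rc}AD=A\operatorname{rc}D$.*

(iii) ([18, Lemma 4.1]) *$T_{AD}(Ac)=\operatorname{cl}AT_D(c)$ for $c\in D$.*

(iv) ([18, Lemmas 4.1 and 4.2]) *If $\operatorname{ri}D_1\cap\operatorname{ri}D_2\neq\emptyset$ and $c\in D_1\cap D_2$, then $T_{D_1\cap D_2}(c)=T_{D_1}(c)\cap T_{D_2}(c)$ and $\operatorname{ri}T_{D_1}(c)\cap\operatorname{ri}T_{D_2}(c)\ne\emptyset$.*

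Hausdorff measure is denoted by $\mathcal H^s$. A set is *countably $j$-rectifiable* if it is a countable union of Lipschitz images of subsets of $\mathbb R^j$. For $j=0$ this means that it is countable. The standard facts of measure theory used below can be found in [14].

## 3. Arcs of convex sets

An *arc* in a space $Y$ is a finite sum $y(t)=\sum_qt^qa_q$, with $q\in\mathbb Q$ and $a_q\in Y$, regarded as a function of small $t>0$. Its *order* is the least $q$ with $a_q\ne0$; the zero arc has order $+\infty$. The real-valued arcs form a vector space $\Lambda$, totally ordered by comparing values for small $t$. Put

$$M(y)=a_0+\operatorname{span}\{a_q\mid q\ne0\}.$$

An affine function $f$ satisfies $f(y)=0$ in $\Lambda$ if and only if it vanishes on $M(y)$.

A *cell* is the solution set of finitely many affine equations and strict affine inequalities. Nonempty cells are the relative interiors of nonempty polyhedra. Hence finite intersections, affine images and affine preimages of cells are cells. A cell *contains* $y$ if it contains $y(t)$ for all small $t$.

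For a convex set $D$, let

$$\widehat D=\{y\mid D\text{ meets every cell that contains }y\}.$$

Its elements are the *arcs of $D$*. For a convex mapping $S$, define $\widehat S$ by $\operatorname{gph}\widehat S=\widehat{\operatorname{gph}S}$. The points $y(t)$ of an arc of $D$ need not lie in $D$, or even near it.

The next two lemmas give a finite test for membership in $\widehat D$. Say that $y$ *obeys* a nonempty convex set $D$ if $f(y)\ge0$ for every affine $f$ that is nonnegative on $D$. This depends only on $\operatorname{cl}D$.

**Lemma 3.1.** *Let $D$ be convex, let $y$ be an arc, and put $M=M(y)$.*

(i) *$y\in\widehat D$ if and only if $D\cap M\neq\emptyset$ and $y$ obeys $D\cap M$. In that case $y$ obeys $D$.*

(ii) *If $y$ obeys $D$ and $M\cap\operatorname{ri}D\ne\emptyset$, then $y\in\widehat D$.*

**Proof.** Let $y\in\widehat D$. The cell $M$ contains $y$, and so does $M\cap\{f<0\}$ whenever $f(y)<0$. These cells meet $D$, which proves necessity in (i).

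For the remaining assertions, suppose that a cell $Q$ contains $y$ and misses $D$. In (i), Lemma 2.1(i) gives an affine $f$, not identically zero on $M$, with $f\ge0$ on $D\cap M$ and $f\le0$ on $Q\cap M$. Then $f(y)\geq0$ and $f(y)\le0$, so $f$ vanishes on $M$, a contradiction.

In (ii), separate $D$ from $Q\cap M$ instead. Again $f$ vanishes on $M$. It therefore vanishes at a point of $\operatorname{ri}D$, and hence on $D$, a contradiction. □

**Lemma 3.2.** *Let $D$ be nonempty, closed and convex, and let $y=t^qa+y'$, where $y'$ has order greater than $q$.*

(i) *Suppose that $q<0$ or that $D$ is a cone. Then $y$ obeys $D$ if and only if $a\in\operatorname{rc}D$ and $y'$ obeys $\operatorname{cl}(D+\mathbb Ra)$.*

(ii) *Suppose that $q=0$. Then $y$ obeys $D$ if and only if $a\in D$ and $y'$ obeys $T_D(a)$.*

**Proof.** Let $f$ range over the affine functions nonnegative on $D$, and let $f_0$ be the linear part of $f$. If $D$ is a cone, it suffices to consider linear $f$.

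In (i), $f(y)=t^qf_0(a)+f(y')$, and $f(y')$ has order greater than $q$. All the numbers $f_0(a)$ are nonnegative exactly when $a\in\operatorname{rc}D$. It then remains to test the functions with $f_0(a)=0$, and these are the ones nonnegative on $D+\mathbb Ra$.

In (ii), $f(y)=f(a)+f_0(y')$. All the numbers $f(a)$ are nonnegative exactly when $a\in D$. The linear parts of the functions with $f(a)=0$ are the linear functions nonnegative on $T_D(a)$. □

To lift arcs through a linear mapping we need to fill cuts in $\Lambda$.

**Lemma 3.3.** *Let $E\subset\Lambda$ be a finite-dimensional subspace. Let $E_-,E_+\subset E$ be possibly empty sets with $E_-<E_+$ elementwise. Then $E_-<\alpha<E_+$ for some $\alpha\in\Lambda\setminus E$.*

**Proof.** Let $p\in\mathbb Q$ be smaller than the order of every element of $E$. We show by induction on $\dim E$ that $\alpha$ can be chosen of order greater than $p$. If $E=\{0\}$, one of $\pm t^{p+1}$ will do.

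Otherwise let $q$ be the least order in $E$. Write $E=\mathbb Re\oplus E'$, where $e$ has leading term $t^q$ and $E'$ consists of the elements of order greater than $q$. Put

$$\sigma=\sup\{\tau\mid(\tau e+E')\cap E_-\ne\emptyset\}.$$

If $\sigma=+\infty$ then $E_+$ is empty, and if $\sigma=-\infty$ then $E_-$ is empty. In these cases take $\alpha=t^{q'}$ or $\alpha=-t^{q'}$, respectively, with $p<q'<q$.

If $\sigma$ is finite, the coefficient of $e$ is at most $\sigma$ on $E_-$ and at least $\sigma$ on $E_+$. By induction, some $\alpha'\notin E'$ of order greater than $q$ lies strictly between $(E_--\sigma e)\cap E'$ and $(E_+-\sigma e)\cap E'$. Take $\alpha=\sigma e+\alpha'$. □

**Lemma 3.4.** *For convex sets $D,D_1,D_2$ and an affine mapping $A$,*

$$\widehat{D_1\cap D_2}=\widehat{D_1}\cap\widehat{D_2},\qquad\widehat{A^{-1}D}=A^{-1}\widehat D,\qquad\widehat{AD}=A\widehat D.$$

**Proof.** In the first formula, $\subset$ is clear. Let $y\in\widehat{D_1}\cap\widehat{D_2}$, put $M=M(y)$, and let $Q$ be a cell containing $y$. Since intersections of cells are cells, $y$ is an arc of $D_1\cap Q$. If $D_1\cap Q\cap M$ and $D_2\cap M$ were disjoint, they would be separated by an affine $f$ not identically zero on $M$. But Lemma 3.1(i) would give both $f(y)\ge0$ and $f(y)\le0$. Hence $Q$ meets $D_1\cap D_2$.

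Preimages of cells are cells, so $A\widehat D\subset\widehat{AD}$ and $\widehat{A^{-1}D}\subset A^{-1}\widehat D$. If $Ay\in\widehat D$ and a cell $Q$ contains $y$, then the cell $AQ$ meets $D$. This proves the second formula.

It remains to lift an arc $z\in\widehat{AD}$ to an arc of $D$. The definition of arcs is invariant under affine embeddings, and coordinates can be eliminated one at a time. We may therefore assume that $A:Z\times\mathbb R\to Z$ is the projection. After intersecting $D$ with $M(z)\times\mathbb R$, we may also assume that $M(z)=Z$.

Let $\mathcal A_-$ be the set of affine functions $\ell$ on $Z$ with $\ell(\zeta)\le\sigma$ for all $(\zeta,\sigma)\in D$. Define $\mathcal A_+$ by the reverse inequality. If some $\ell$ belongs to both, then $D$ is the image of $AD$ under $\zeta\mapsto(\zeta,\ell(\zeta))$, and $(z,\ell(z))\in\widehat D$.

Otherwise, for $\ell_\pm\in\mathcal A_\pm$, the function $\ell_+-\ell_-$ is nonzero and nonnegative on $AD$. Thus $\ell_-(z)<\ell_+(z)$. Lemma 3.3, applied to $E=\{\ell(z)\mid\ell\text{ affine}\}$, gives $\alpha\notin E$ with $\ell_-(z)<\alpha<\ell_+(z)$ for all $\ell_\pm\in\mathcal A_\pm$. Put $y=(z,\alpha)$. Since $\alpha\notin E$, we have $M(y)=Z\times\mathbb R$.

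Up to a positive factor, an affine function nonnegative on $D$ is $\sigma-\ell_-(\zeta)$, or $\ell_+(\zeta)-\sigma$, or a function of $\zeta$ nonnegative on $AD$. Hence $y$ obeys $D$, and $y\in\widehat D$ by Lemma 3.1(i). □

**Theorem 3.5.** *For any convex mappings $S:X\rightrightarrows U$ and $T:U\rightrightarrows V$,*

$$\widehat{T\circ S}=\widehat T\circ\widehat S.$$

**Proof.** By the first two formulas of Lemma 3.4, an arc $(x,u,v)$ belongs to $\widehat C$ if and only if

$$u\in\widehat S(x)\quad\text{and}\quad v\in\widehat T(u).\tag{3.1}$$

By the third, $\widehat G=P\widehat C$. □

**Corollary 3.6.** *For convex mappings $S,S_1,S_2,T$, linear mappings $A,B$ and a convex set $D$,*

$$\widehat{T\circ A}=\widehat T\circ A,\qquad\widehat{B\circ S}=B\circ\widehat S,\qquad\widehat{S_1+S_2}=\widehat{S_1}+\widehat{S_2},\qquad\widehat{T(D)}=\widehat T(\widehat D).$$

**Proof.** Each graph or set on the left is built from the data by linear preimages, intersections and linear images. Apply Lemma 3.4. □

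## 4. Recession mappings and graphical derivatives

We now show that arcs of a special form suffice for first-order information. Let $D_0$ be either $\operatorname{cl}C$ or $T_C(c)$ for some $c\in C$. Define recursively

$$W_i=\operatorname{rc}D_i\cap\ker P,\qquad n_{i+1}\in\operatorname{ri}W_i,\qquad D_{i+1}=\operatorname{cl}(D_i+\mathbb Rn_{i+1}).\tag{4.1}$$

**Lemma 4.1.** *We have $D_{i+1}=\operatorname{cl}(D_i+\operatorname{span}W_i)$ and $\operatorname{cl}PD_i=\operatorname{cl}PD_0$. Moreover,*

$$P\operatorname{rc}D_i\subset\operatorname{rc}\operatorname{cl}PD_0,$$

*with equality if $i\ge m-\dim\operatorname{lin}W_0$.*

**Proof.** The first formula follows from $\operatorname{span}W_i=W_i+\mathbb Rn_{i+1}$ and $D_i+W_i=D_i$. The second follows from $Pn_{i+1}=0$, and it implies the inclusion.

All the $D_i$ have the same affine hull, so all the $W_i$ lie in one $m$-dimensional subspace. If $W_i$ is a subspace, the sequence is constant from $i$ on. Otherwise $W_{i+1}\supset\operatorname{span}W_i$ gives $\dim\operatorname{lin}W_{i+1}>\dim\operatorname{lin}W_i$. Thus $W_i$ is a subspace for $i\ge m-\dim\operatorname{lin}W_0$, and Lemma 2.1(ii) applies. □

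Let $(h,e)\in X\times V$. A *certificate of length $k$ at infinity* for $(h,e)$ is an arc

$$y(t)=\sum_{i=1}^kt^{i-k-2}(0,w_i,0)+t^{-1}(h,w,e)+b\tag{4.2}$$

whose components satisfy (3.1). A *certificate of length $k$ at $c\in C$* is an arc

$$y(t)=c+\sum_{i=1}^kt^{i/(k+1)}(0,w_i,0)+t(h,w,e)+t^2b\tag{4.3}$$

whose components satisfy (3.1). Here $w_i,w\in U$ and $b\in X\times U\times V$, and any of these vectors may be zero. One of the two conditions in (3.1) involves only $S$, and the other only $T$.

**Theorem 4.2.** *Let $S$ and $T$ be convex, with $\operatorname{rge}S\cap\operatorname{dom}T\neq\emptyset$.*

(i) *$e\in R(\operatorname{cl}(T\circ S))(h)$ if and only if $(h,e)$ has a certificate at infinity.*

(ii) *For every $c=(x,u,v)\in C$, we have $e\in D(T\circ S)(x\,|\,v)(h)$ if and only if $(h,e)$ has a certificate at $c$.*

*In both cases length $m$ suffices. More precisely, the directions with a certificate of length $k$ form the cone $P\operatorname{rc}D_k$, where $D_0=\operatorname{cl}C$ in (i) and $D_0=T_C(c)$ in (ii).*

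**Proof.** The cone $\operatorname{rc}\operatorname{cl}PD_0$ equals $\operatorname{rc}\operatorname{cl}G$ in (i). By Lemma 2.1(iii), it equals $T_G(Pc)$ in (ii). In view of Lemma 4.1, it is enough to prove the last assertion.

Let $y$ be a certificate of length $k$. Then $y\in\widehat C$, so $y$ obeys $\operatorname{cl}C$. In case (ii), $y-c$ obeys $D_0$ by Lemma 3.2(ii). Put $D_0'=D_0$ and $D_i'=\operatorname{cl}(D_{i-1}'+\mathbb R(0,w_i,0))$. Repeated use of Lemma 3.2(i) gives

$$(0,w_i,0)\in\operatorname{rc}D_{i-1}',\qquad(h,w,e)\in\operatorname{rc}D_k'.$$

If $D_{i-1}'\subset D_{i-1}$, then $(0,w_i,0)\in W_{i-1}$, because both sets are closed. Lemma 4.1 then gives $D_i'\subset D_i$. By induction, $(h,e)\in P\operatorname{rc}D_k$.

Conversely, let $(h,w,e)\in\operatorname{rc}D_k$ and $c'\in\operatorname{ri}C$. Take $(0,w_i,0)=n_i$, with $b=c'$ in (4.2) and $b=c'-c$ in (4.3). Since $b\in D_0$, Lemma 3.2 shows that $y$ obeys $\operatorname{cl}C$. Since $c'\in M(y)$, Lemma 3.1(ii) gives $y\in\widehat C$. □

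Under the hypotheses of (1.1), $W_0$ is a subspace and length zero suffices in (i). Since then $P\operatorname{rc}C=\operatorname{gph}(RT\circ RS)$, we recover (1.1).

For an example outside these hypotheses, let $S(x)=[\exp(x^2)-1,\infty)$ and $T(u)=\{0\}$ on $\mathbb R$. Then $R(T\circ S)$ has domain $\mathbb R$, whereas $RT\circ RS$ has domain $\{0\}$. The arcs $(t^{-1}h,t^{-2},0)$ certify the missing directions. If $T$ is restricted to $u\le0$, then $G=\{0\}$, whereas the right side of (1.2) has domain $\mathbb R$. The spurious directions have no certificate: $\widehat S$ requires $u>0$ for every nonzero arc $x$, and $\widehat T$ requires $u\le0$.

The *depth* $\delta(c)$ of $c\in C$ is the least $k$ such that every direction in $T_G(Pc)$ has a certificate of length $k$ at $c$. Equivalently, it is the least $k$ such that $PD_k$ is closed, where $D_0=T_C(c)$. Lemma 4.1 gives

$$\delta(c)\le m-\dim\big(\operatorname{lin}T_C(c)\cap\ker P\big).\tag{4.4}$$

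Under the hypothesis of (1.2), the depth counts the further differentiations needed to remove the closure.

**Corollary 4.3.** *Suppose that $\operatorname{ri}\operatorname{rge}S\cap\operatorname{ri}\operatorname{dom}T\ne\emptyset$, and let $c=(x,u,v)\in C$. Put $S_0=DS(x\,|\,u)$ and $T_0=DT(u\,|\,v)$. Choose $w_{i+1}\in\operatorname{ri}(S_i(0)\cap T_i^{-1}(0))$ and put*

$$S_{i+1}=DS_i(0\,|\,w_{i+1}),\qquad T_{i+1}=DT_i(w_{i+1}\,|\,0).$$

*Then $D(T\circ S)(x\,|\,v)=T_k\circ S_k$ if and only if $k\ge\delta(c)$.*

**Proof.** Linear mappings commute with relative interiors, so the relative interiors of $\operatorname{gph}S\times V$ and $X\times\operatorname{gph}T$ meet. Since $D_i$ is a cone, $D_{i+1}=T_{D_i}(n_{i+1})$. Take $n_i=(0,w_i,0)$. Lemma 2.1(iv) shows by induction that

$$D_i=(\operatorname{gph}S_i\times V)\cap(X\times\operatorname{gph}T_i),$$

and that the relative interiors of these two sets meet. Hence $PD_k=\operatorname{gph}(T_k\circ S_k)$. □

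## 5. Points of large depth

By (4.4), large depth forces $C$ to be singular in many directions of $\ker P$. We show that such points have a small image under $P$. Write $L(c)=\operatorname{lin}T_C(c)$, so that $N_C(c)$ spans $L(c)^\perp$.

**Lemma 5.1.** *The set $\{c\in C\mid\dim L(c)=p\}$ is a countable union of sets $\gamma(\Xi)$, where $\Xi\subset\mathbb R^p$ is bounded, $\gamma$ is Lipschitz, and*

$$\operatorname{dist}\big(\gamma(\xi')-\gamma(\xi),L(\gamma(\xi))\big)\le|\xi'-\xi|^2\qquad\forall\xi,\xi'\in\Xi.$$

**Proof.** For each such $c$, choose a $p$-dimensional coordinate subspace $H$ whose orthogonal projection $\pi$ is injective on $L(c)$. Then $I-\pi$ maps $L(c)^\perp$ bijectively onto $H^\perp$. The cone $N_C(c)$ has nonempty interior in $L(c)^\perp$. We can therefore choose $\nu$ such that $(I-\pi)\nu$ has rational coordinates and

$$\nu+e\in N_C(c)\qquad\text{for all }e\in L(c)^\perp,\ |e|\le1.$$

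Choose also an integer $K$ with $|c|,|\nu|\le K$ and $|l|\le K|\pi l|$ for $l\in L(c)$. Sorting the points by $(H,(I-\pi)\nu,K)$ gives countably many classes.

Let $c,c'$ belong to one class, with chosen normals $\nu,\nu'$. Then $\nu'-\nu\in H$. Maximizing over $e$ and using $\langle\nu',c'-c\rangle\ge0$, we obtain

$$\operatorname{dist}(c'-c,L(c))\le-\langle\nu,c'-c\rangle\le\langle\nu'-\nu,\pi(c'-c)\rangle.$$

Put $\xi=\pi(c+\nu)$ and $\xi'=\pi(c'+\nu')$. Then

$$|\xi'-\xi|^2=|\pi(c'-c)|^2+|\nu'-\nu|^2+2\langle\nu'-\nu,\pi(c'-c)\rangle,$$

and all three terms are nonnegative. Thus $\operatorname{dist}(c'-c,L(c))\le|\xi'-\xi|^2$ and $|\pi(c'-c)|\le|\xi'-\xi|$. Splitting $c'-c$ along $L(c)$ and $L(c)^\perp$ gives

$$|c'-c|\le K|\xi'-\xi|+(K+1)|\xi'-\xi|^2.$$

Since $|\xi|\le2K$, the map $c\mapsto\xi$ is injective on the class and has a Lipschitz inverse $\gamma$. □

The next lemma is a Sard theorem that assumes only a quadratic estimate transverse to a field of planes.

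**Lemma 5.2.** *Let $0\le\rho<p$ be integers, let $\Xi\subset\mathbb R^p$ be bounded, and let $z:\Xi\to\mathbb R^n$ be Lipschitz. Suppose that there are $\rho$-dimensional subspaces $\Pi(\xi)$ and a constant $K>0$ such that*

$$\operatorname{dist}\big(z(\xi')-z(\xi),\Pi(\xi)\big)\le K|\xi'-\xi|^2\qquad\forall\xi,\xi'\in\Xi.\tag{5.1}$$

*Then $\mathcal H^s(z(\Xi))=0$ for $s=(p+\rho)/2$.*

**Proof.** Extend $z$ to a Lipschitz map on $\mathbb R^p$. Taking limits of the subspaces $\Pi(\xi)$, we may assume that $\Xi$ is compact. We use the Hausdorff content $\mathcal H^s_\infty$, which is countably subadditive and has the same null sets as $\mathcal H^s$. Put $I(\xi,r)=z(\Xi\cap B(\xi,r))$. The letter $A$ denotes constants independent of $r$ and of the parameters $\varepsilon,N$ below.

By (5.1), $I(\xi,r)$ lies within $Kr^2$ of a $\rho$-dimensional disc of radius $Ar$. For $r\le1$ it is covered by $Ar^{-\rho}$ sets of diameter $Ar^2$. Hence, uniformly in $\xi\in\Xi$,

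$$\mathcal H^s_\infty(I(\xi,r))\le Ar^{2s-\rho}=Ar^p.$$

It follows that Lebesgue null subsets of $\Xi$ have $\mathcal H^s$-null images. We shall prove that

$$\mathcal H^s_\infty(I(\xi,r))=o(r^p)\tag{5.2}$$

at each density point of $\Xi$ where $z$ is differentiable. This suffices. Indeed, such points have full measure in $\Xi$. Vitali's theorem then covers almost all of $\Xi$ by disjoint balls of radii $r_i\le1$ for which the contents in (5.2) are at most $\varepsilon r_i^p$, and $\sum r_i^p\le A$.

Normalize so that the point is $0$ and $z(0)=0$. Let $J$ be the derivative there, and put $\Pi_0=\Pi(0)$. By density, every point of $B(0,r)$ is within $o(r)$ of $\Xi$, uniformly. Together with (5.1), this gives $\operatorname{rge}J\subset\Pi_0$. Write $z=a+b$ with $a\in\Pi_0$ and $b\in\Pi_0^\perp$. Then $|b(\xi)|\le K|\xi|^2$ on $\Xi$.

Suppose first that $\operatorname{rge}J\neq\Pi_0$, and fix $\varepsilon>0$. For small $r$, the set $a(B(0,r))$ lies in a box in $\Pi_0$ with one side $\varepsilon r$ and the others $Ar$. So $A\varepsilon r^{-\rho}$ sets of diameter $Ar^2$ cover $I(0,r)$, and (5.2) follows.

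Suppose now that $\operatorname{rge}J=\Pi_0$. Choose $e_1,\dots,e_\rho$ such that the $Je_i$ form an orthonormal basis of $\Pi_0$, and choose points $\eta_i=re_i+o(r)$ in $\Xi$. Let $\xi\in\Xi\cap B(0,2r)$. Both $z(\eta_i)-z(\xi)$ and $z(0)-z(\xi)$ are within $Ar^2$ of $\Pi(\xi)$. Hence $a(\eta_i)/r$ is within $Ar$ of $\Pi(\xi)$. These vectors tend to the chosen basis of $\Pi_0$. As the two subspaces have equal dimension, their principal angles are at most $Ar$. By (5.1), for small $r$,

$$|b(\xi')-b(\xi)|\le Ar|z(\xi')-z(\xi)|+K|\xi'-\xi|^2\qquad\forall\xi,\xi'\in\Xi\cap B(0,2r).\tag{5.3}$$

Fix a positive integer $N$. Given $\xi,\xi'\in\Xi\cap B(0,r)$, choose $\xi_0=\xi,\xi_1,\dots,\xi_N=\xi'$ in $\Xi$ with $\xi_i=\xi+\frac iN(\xi'-\xi)+o(r)$. Differentiability at $0$ gives

$$z(\xi_{i+1})-z(\xi_i)=\tfrac1N\big(z(\xi')-z(\xi)\big)+o(r),$$

uniformly in $\xi,\xi'$. Summing (5.3) along this chain yields

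$$|b(\xi')-b(\xi)|\le Ar|z(\xi')-z(\xi)|+4Kr^2/N+o(r^2).$$

For small $r$ we conclude that

$$|z(\xi')-z(\xi)|\le2|a(\xi')-a(\xi)|+10Kr^2/N.$$

Cover $a(B(0,r))$ by $A(N/r)^\rho$ sets of diameter $r^2/N$. The corresponding parts of $I(0,r)$ have diameter at most $Ar^2/N$. Thus $\mathcal H^s_\infty(I(0,r))\le AN^{\rho-s}r^p$ for small $r$. Since $s>\rho$ and $N$ is arbitrary, (5.2) follows. □

**Proposition 5.3.** *Let*

$$\Sigma_{\rho,\kappa}=\{c\in C\mid\dim PL(c)=\rho,\ \dim(L(c)\cap\ker P)=\kappa\}.$$

*Then $P\Sigma_{\rho,0}$ is countably $\rho$-rectifiable, and $\mathcal H^{\rho+\kappa/2}(P\Sigma_{\rho,\kappa})=0$ for $\kappa\ge1$.*

**Proof.** Use Lemma 5.1 with $p=\rho+\kappa$, and restrict each $\gamma$ to $\gamma^{-1}(\Sigma_{\rho,\kappa})$. This settles $\kappa=0$. For $\kappa\geq1$, apply Lemma 5.2 to $z=P\circ\gamma$ and $\Pi(\xi)=PL(\gamma(\xi))$. □

Let $\lambda(c)=\dim\operatorname{lin}PT_C(c)$. This is the largest dimension of a subspace of directions with certificates of length zero. A convex cone of dimension $d$ that contains a subspace of dimension $d-1$ is closed. Hence $\delta(c)\ge1$ implies $\lambda(c)\le d-2$. For $0\le j\le d-2$ and $1\le k\le m$, define

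$$E_{j,k}=\{Pc\mid c\in C,\ \lambda(c)\le j,\ \delta(c)\ge k\}.$$

Outside $E_{d-2,k}$ the depth is less than $k$ for *every* choice of the intermediate point.

**Theorem 5.4.** *Let $S$ and $T$ be convex, $0\le j\le d-2$ and $1\le k\le m$. Then $E_{j,k}$ lies in the relative boundary of $G$. If $k<m$, then*

$$\mathcal H^{\,j+(m-k)/2}(E_{j,k})=0.$$

*The set $E_{j,m}$ is countably $j$-rectifiable.*

**Proof.** If $Pc\in\operatorname{ri}G$, the convex cone $PT_C(c)$ is dense in the subspace $T_G(Pc)$, and so equals it. Thus $\delta(c)=0$.

We have $PL(c)\subset\operatorname{lin}PT_C(c)$. Together with (4.4), this shows that $E_{j,k}$ is contained in the union of the sets $P\Sigma_{\rho,\kappa}$ with $\rho\le j$ and $\kappa\le m-k$. Apply Proposition 5.3, noting that a countably $\rho$-rectifiable set is $\mathcal H^s$-null for $s>\rho$. □

**Corollary 5.5.** *Let $d\geq2$. For all $(x,v)\in G$ outside an $\mathcal H^{d-1}$-null set, and all $u\in S(x)\cap T^{-1}(v)$,*

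$$\delta(x,u,v)\le\max\{m-3,0\}.$$

**Proof.** For $m=0$ use (4.4). Otherwise take $j=d-2$ and $k=\max\{m-2,1\}$ in Theorem 5.4. □

## 6. Sharpness

**Theorem 6.1.** *Let $d,m,j,k$ be integers with $0\le j\le d-2$ and $1\le k\le m$. If $k<m$, let*

$$0<s<(m-k)/2,\qquad s\le d-1-j.$$

*If $k=m$, let $s=0$. There are closed convex mappings $S,T$ with these values of $d,m$ and with $\operatorname{rge}S=\operatorname{dom}T=U$, and a compact set $E\subset G$, such that:*

(i) *$\mathcal H^{j+s}(E)>0$;*

(ii) *each point of $E$ is the image of exactly one $c\in C$, and $\lambda(c)=j$, $\delta(c)=k$.*

**Proof.** Put $\kappa=m-k$ and $r=d-1-j\ge1$.

*Step 1: a family of affine functions.* We construct a compact metric space $\Omega$, continuous maps $g:\Omega\to\mathbb R^r$ and $a:\Omega\to\mathbb R^m$, and surjective affine maps $\ell^\omega:\mathbb R^m\to\mathbb R^k$, continuous in $\omega$, with $\ell^\omega(a(\omega))=0$. They will have two properties.

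(a) $\mathcal H^{j+s}(g(\Omega)\times[0,1]^j)>0$.

(b) For $\omega\neq\omega'$, the numbers $\beta_0=|g(\omega')-g(\omega)|$ and $\beta_i=\ell_i^\omega(a(\omega'))$, $1\le i\le k$, are positive. The ratios $\beta_{i-1}/\beta_i$ tend to zero uniformly as $\operatorname{dist}(\omega,\omega')\to0$.

If $\kappa=0$, let $\Omega$ be a point, let $g=0$ and $a=0$, and let $\ell^\omega$ be the identity.

Otherwise let $\Omega=\{0,1\}^{\mathbb N}$, and divide each $\omega$ into consecutive blocks $\omega^1,\omega^2,\ldots\in\{0,1\}^\kappa$. Since $\theta=2^{-\kappa/s}<1/4$, we can choose

$$0<\mu_0<\mu_1<\dots<\mu_k<\tfrac12,\qquad\mu_0\mu_1>\theta.$$

For $1\le i\le k$, the correspondence $\sum_n\mu_0^n\iota_n\mapsto\sum_n\mu_i^n\iota_n$, $\iota_n\in\{0,1\}$, is an increasing homeomorphism between two Cantor sets. Extend it affinely across the gaps, and let $H_i$ be a primitive of the extension. If the digits of two points $\zeta,\zeta'$ of the first Cantor set first differ at place $n$, then

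$$H_i(\zeta')-H_i(\zeta)-H_i'(\zeta)(\zeta'-\zeta)=\int_\zeta^{\zeta'}\big(H_i'(\tau)-H_i'(\zeta)\big)\,d\tau\asymp(\mu_0\mu_i)^n.\tag{6.1}$$

Here $\asymp$ means that the ratio lies between positive constants independent of $\zeta,\zeta'$. The upper bound holds because $|\zeta'-\zeta|=O(\mu_0^n)$ and $|H_i'(\zeta')-H_i'(\zeta)|=O(\mu_i^n)$. For the lower bound, the two points enclose a gap of length $\asymp\mu_0^n$, across which the monotone function $H_i'$ rises linearly by an amount $\asymp\mu_i^n$.

For $y=y(\omega)=\sum_n\mu_0^n\omega^n\in\mathbb R^\kappa$, put $h_i(y)=\sum_{l=1}^\kappa H_i(y_l)$ and

$$a(\omega)=(y,h_1(y),\dots,h_k(y)),$$

$$\ell_i^\omega(\eta,\sigma)=\sigma_i-h_i(y)-\langle\nabla h_i(y),\eta-y\rangle,\qquad(\eta,\sigma)\in\mathbb R^\kappa\times\mathbb R^k.$$

If $\omega$ and $\omega'$ first differ in block $n$, then (6.1) gives $\beta_i\asymp(\mu_0\mu_i)^n$ for $i\ge1$.

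To define $g$, take a symmetric binary Cantor set in $[0,1]$. For $s<r$ use the self-similar one of ratio $2^{-r/s}$, and for $s=r$ use one of positive length. Its intervals of level $l$ have length at most $2^{-lr/s}$, and its natural probability measure gives mass $O(\varepsilon^{s/r})$ to intervals of length $\varepsilon$. Distribute the digits of $\omega$ cyclically among $r$ sequences, and let the coordinates of $g(\omega)$ be the points that these sequences encode.

Then $g$ is continuous and injective, and $\beta_0=O(\theta^n)$. This proves (b). The product measure on $g(\Omega)\times[0,1]^j$ gives mass $O(\varepsilon^{s+j})$ to balls of radius $\varepsilon$, which proves (a).

*Step 2: a convex function.* Choose $\varepsilon_n>0$ with $n\varepsilon_n\to0$ such that, for all $\omega,\omega'$ and $1\le i\le k$,

$$\varepsilon_n(n\beta_{i-1}-\beta_i)\le\tfrac12\beta_0^2,\qquad\varepsilon_n\big(n|a(\omega')-a(\omega)|-1\big)\le\tfrac12\beta_0^2.\tag{6.2}$$

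This is possible by (b) and compactness. For fixed $n$, the expressions in parentheses are nonpositive for sufficiently close pairs. On the other pairs they are bounded, and $\beta_0$ is bounded away from zero.

The function

$$\varphi(\alpha,\beta)=\sup_{n\geq1}\varepsilon_n\max\{n\alpha-\beta,0\}$$

is finite, sublinear, and nondecreasing in $\alpha$. For $\alpha\ge0$,

$$\varphi(\alpha,\beta)=0\iff\alpha=0,\ \beta\ge0,\qquad\text{and}\qquad\lim_{\beta\to\infty}\varphi(\alpha,\beta)=0.\tag{6.3}$$

Define sublinear functions on $\mathbb R^r\times\mathbb R^k$ by $\Phi_0=0$ and, for $1\le l\le k$,

$$\Phi_l(h,\tau)=\max\{\varphi(|h|,\tau_1),\varphi(|\tau_1|,\tau_2),\dots,\varphi(|\tau_{l-1}|,\tau_l)\}.$$

For $(x,p)\in\mathbb R^r\times\mathbb R^m$, let $f(x,p)=\max_\omega f_\omega(x,p)$, where

$$f_\omega(x,p)=2\langle g(\omega),x\rangle-|g(\omega)|^2+\max\big\{\Phi_k(x-g(\omega),\ell^\omega(p)),\ \varphi(|p-a(\omega)|,1)\big\}.$$

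Each $f_\omega$ is convex, and $f_\omega(x,p)$ is jointly continuous in $(\omega,x,p)$. Hence $f$ is finite and convex. By (6.2),

$$f_\omega(g(\omega'),a(\omega'))\le|g(\omega')|^2-\tfrac12\beta_0^2,$$

with equality when $\omega=\omega'$. Therefore $f(g(\omega),a(\omega))=|g(\omega)|^2$, and $\omega$ is the only maximizing index there. By (6.3), also

$$f(g(\omega),p)>|g(\omega)|^2\qquad\text{for }p\ne a(\omega).\tag{6.4}$$

The subdifferential of such a maximum is the convex hull of the subdifferentials of the maximizing functions [10, Theorem VI.4.4.2]. So $f$ and $f_\omega$ have the same directional derivative at $(g(\omega),a(\omega))$. The term $\varphi(|p-a(\omega)|,1)$ has derivative zero there, by homogeneity and (6.3). Thus

$$f'\big((g(\omega),a(\omega));(h,\dot p)\big)=2\langle g(\omega),h\rangle+\Phi_k(h,\tau),\qquad\tau=\ell^\omega(a(\omega)+\dot p).\tag{6.5}$$

*Step 3: the mappings.* Let $X=\mathbb R^r\times\mathbb R^j$, $U=\mathbb R^r\times\mathbb R^m$, $V=\mathbb R$, and

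$$S(x,x')=\{x\}\times\mathbb R^m,\qquad T(x,p)=[f(x,p),\infty).$$

Then $C$ is linearly isomorphic to $\mathbb R^j\times\operatorname{epi}f$, and $\dim G=d$, $\dim C=d+m$. Put

$$E=\{(g(\omega),x',|g(\omega)|^2)\mid\omega\in\Omega,\ x'\in[0,1]^j\}.$$

Property (a) gives (i), and (6.4) gives the uniqueness in (ii).

Fix $c\in C$ over a point of $E$. Write directions in $X\times V$ as $(h,h',e)$, and put $\tilde e=e-2\langle g(\omega),h\rangle$. Complete $\tau$ to a linear coordinate system for $\dot p$. We claim that the cones (4.1), starting from $T_C(c)$, are

$$D_i=\{\tilde e\ge\Phi_{k-i}(h,\tau)\},\qquad0\le i\le k.$$

For $i=0$ this is (6.5). Suppose that it holds for $i$, and let $l=k-i\ge1$. By (6.3),

$$W_i=\{h=0,\ h'=0,\ \tilde e=0,\ \tau_1=\dots=\tau_{l-1}=0,\ \tau_l\ge0\}.$$

The coordinate vector of $\tau_l$ lies in $\operatorname{ri}W_i$, and $\inf_{\tau_l}\Phi_l=\Phi_{l-1}$ by (6.3). This proves the claim for $i+1$.

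It follows that $PD_k$ is the closed half-space $\{\tilde e\ge0\}$. For $i<k$, the convex cone $PD_i$ is dense in this half-space, so (6.3) gives

$$PD_i=\{\tilde e>0\}\cup\{\tilde e=0,\ h=0\}.$$

This cone is not closed, since $r\ge1$, and its lineality space has dimension $j$. Hence $\delta(c)=k$ and $\lambda(c)=j$. □

**Corollary 6.2.** *Fix $d\ge2$ and $m\ge1$.*

(i) *For $0\le j\le d-2$ and $1\le k\le m$, the supremum of the Hausdorff dimension of $E_{j,k}$ over all convex $S,T$ with these values of $d,m$ is*

$$\min\Big\{d-1,\ j+\frac{m-k}{2}\Big\}.$$

(ii) *The length $m$ cannot be lowered in either part of Theorem 4.2.*

(iii) *If $m\ge4$, the bound $m-3$ in Corollary 5.5 is attained on a set of positive $\mathcal H^{d-1}$ measure for some $S,T$.*

**Proof.** Part (i) combines Theorems 5.4 and 6.1.

For (ii), take $k=m$ in Theorem 6.1. This gives a point $c$ of depth $m$. The mappings $S_0,T_0$ of Corollary 4.3 at that point have the same values of $d$ and $m$, and the set that plays the role of $C$ for them is the closed cone $T_C(c)$. By the last assertion of Theorem 4.2, they require length $m$ at infinity.

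For (iii), take $j=d-2$, $k=m-3$ and $s=1$. □
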